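# Technical Note—The Exact Logarithmic Cost of Learning the Optimal Sampling Allocation for Linear Belief Models on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate-optimal allocation of Zhou and Ryzhov (2023) spends a fixed share of the budget in the direction of the regression vector $\beta$, and the rest on an orthonormal basis of its complement. That share vanishes with the error tolerance. We determine how many samples must still be given up when there is no tolerance and the loss is the $q$th power of the angular error. We assume that samples lie on the unit sphere in a fixed dimension $d\ge2$, the noise is normal with known variance $\sigma^2$, the budget $n$ is known, and $\|\beta\|$ is unknown. Among policies that lose $n^{o(1)}$ samples at every value of $\|\beta\|$, the smallest possible loss is asymptotically $\max\{3d/2-1,\,q+2\}\,\sigma^2\|\beta\|^{-2}\log n$ samples, and an explicit policy attains it. For policies that sample complete orthonormal bases of hyperplanes or of the whole space, the best constant is $\max\{2d-2,\,q+2\}$. Such policies are therefore suboptimal exactly when $d>2+q/2$.

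**Keywords:** optimal learning • linear regression • sequential design • second-order efficiency

## 1. Introduction

An experimenter chooses unit vectors $x\in\mathbb R^d$ one at a time and observes responses

$$y=\beta^\top x+\varepsilon, \tag{1}$$

where $\beta\neq0$ is unknown and the residuals are independent $\mathcal N(0,\sigma^2)$ variables. The value of $x$ is $\beta^\top x$, so all comparisons between solutions depend only on $u=\beta/\|\beta\|$. After $n$ samples, the experimenter reports a unit vector $\hat u$. Let $\theta\in[0,\pi]$ be the angle between $\hat u$ and $u$.

Zhou and Ryzhov (2023) brought the large deviations approach of Glynn and Juneja (2004) to this problem. For a tolerance $\delta$, their error event amounts to $\{\theta\ge\arcsin\delta\}$. Their allocation assigns a probability $p_1^*$ of order $\delta$ to $u$, and equal probabilities to an orthonormal basis of $u^\perp$. As $\delta\to0$, the allocation becomes singular and the rate becomes zero. Yet natural performance measures involve no tolerance. The experiments in that paper count correctly ordered pairs, and for isotropically distributed pairs the misordered fraction is $\theta/\pi$. The opportunity cost of selecting $\hat u$ is $\|\beta\|(1-\cos\theta)$. For such criteria one would like to spend the whole budget in $u^\perp$. We ask how nearly this can be done.

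One stream of related work studies selection. Jedra and Proutière (2020) and Maiti et al. (2026) give sample complexities on the sphere and the ball up to constant factors. Goldberger (2026) and Li and Wan (2026) show, for finitely many alternatives, that static large deviations rates need not carry over to sequential procedures. Keener (1984) treats second-order efficiency of sequential designs with a finite parameter space.

A second stream studies stochastic approximation, which is relevant because locating $u^\perp$ is a root-finding problem. Lai and Robbins (1979) and Wei (1987) obtain efficient estimates while the squared distances from the design points to the root sum to order $\log n$. Averaging also gives first-order efficiency (Polyak and Juditsky 1992). For that method, in a much more general nonlinear model, Gadat and Panloup (2017) bound the remainder in the mean squared error by $O(n^{-5/4})$. These results do not identify the best possible second-order term.

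In this paper, we find that term for (1), with its exact constant, for every $d\ge2$ and every loss $\theta^q$, $q>0$. We express it as a number of lost samples, which is the *deficiency* of Hodges and Lehmann (1970). The algorithm of Zhou and Ryzhov, with fixed $\delta$, loses order $n$ samples. Their oracle allocation loses at least order $\sqrt n$, however $\delta$ is tuned. When $n$ and $\sigma$ are known, the optimum among policies that lose $n^{o(1)}$ samples at every signal strength is

$$\max\Big\{(d-1)+\frac d2,\ q+2\Big\}\,\frac{\sigma^2\log n}{\|\beta\|^2}\,(1+o(1)).$$

The term $d-1$ is the familiar cost of locating a root. The term $q+2$ is the cost of distinguishing $u$ from $-u$, and the same samples can pay for it. The term $d/2$ arises because $\|\beta\|$ is unknown, which turns out to force every good policy to steer $\sum_m x_my_m$ close to zero. One might expect this to cost one unit per orthogonal direction, or $d-1$ in total, and that is exactly the price for policies that sample complete bases. The optimal policy pays less by giving up complete bases for its last $\sqrt n$ samples.

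## 2. Risk and Deficiency

### 2.1. Formulation and Main Results

Fix $d\ge2$ and $q>0$, and write $k=d-1$, $a=q/2$ and $L=\log n$. A *policy* specifies, for each budget $n$, a possibly randomized rule for choosing unit vectors $x_1,\dots,x_n$ sequentially and reporting $\hat u$. It may use $n,d,q,\sigma$, but not $\beta$ or $\|\beta\|$. (Zhou and Ryzhov normalize $\|\beta\|$ to one, but their algorithm does not use this value.) Its risk is

$$\mathcal R_n(r)=\sup_{\|\beta\|=r}\mathbb E\,\theta^q .$$

Let $G$ be a gamma variable with shape $k/2$ and unit scale, and let $\gamma=\mathbb EG^a$. Suppose that all $n$ samples were divided equally over an orthonormal basis of $u^\perp$, and that the remaining coordinate of $\beta$ were supplied for free. Least squares would then give $\tan^2\theta=2k\sigma^2G/(r^2n)$ in distribution. We therefore define the deficiency $D_n(r)$ by

$$\mathcal R_n(r)=\gamma\left(\frac{2k\sigma^2}{r^2\,(n-D_n(r))}\right)^{a}. \tag{2}$$

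In the spirit of Lai and Robbins (1985), we call a policy *uniformly good* if $D_n(r)\le n^{o(1)}$ for each fixed $r>0$.

**Theorem 1.** *Let $c^*=\max\{3d/2-1,\,q+2\}$. Every uniformly good policy satisfies*

$$\liminf_{n\to\infty}\frac{D_n(r)}{\log n}\ge\frac{c^*\sigma^2}{r^2}\qquad\text{for every } r>0.$$

*Algorithm 1 of Section 4, with $\ell=\lceil\sqrt n\,\rceil$, satisfies $D_n(r)/\log n\to c^*\sigma^2/r^2$ for every $r>0$.*

A *basis policy* works in rounds. Each round uses the past data to choose an orthonormal basis of a hyperplane or of $\mathbb R^d$, and samples each of its vectors once. When fewer than $d$ samples remain, they may be used freely.

**Theorem 2.** *For basis policies, both assertions of Theorem 1 hold with $c^*=\max\{2d-2,\,q+2\}$ and $\ell=0$.*

The lower bounds are proved in Section 3 and attained in Section 4. The proofs also apply with $\|\hat u-u\|^q$ in place of $\theta^q$. Thus $q=1$ covers the misordered fraction of isotropic pairs, and $q=2$ covers opportunity cost.

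### 2.2. A Decomposition of the Risk

By rescaling the responses, we take $\sigma=1$. The letter $C$ denotes positive constants that may depend on $d,q,r$ and other fixed parameters, but not on $n$ or $u$. Inequalities are asserted for large $n$.

For real $s$, let $\mathbb P_s$ be the law under which $u$ is uniform on the sphere and $\beta=su$. The "data" include the policy's randomization. We fix $r>0$ and work under $\mathbb P_r$ unless stated otherwise. Put $P_u=I-uu^\top$ and

$$V=\sum_{m=1}^n x_mx_m^\top,\qquad S=\sum_{m=1}^n x_my_m,\qquad N=S-rVu,\qquad U=u^\top Vu,\qquad M=u^\top N,$$

$$\kappa=\frac{r^2n}{k},\qquad t=\kappa(1-\cos\theta),\qquad R=P_u\Big(N-\frac{rn}{k}\hat u\Big).$$

Here $U$ is the budget spent in the direction of $\beta$. The vector $R$ measures the departure of $\hat u$ from an efficient linear estimate.

Let $X=\kappa[(\kappa/2)^a\mathcal R_n(r)-\gamma]$ and $\bar\psi=a\gamma/k$. Definition (2) reads $(1-D_n/n)^{-a}=1+X/(\kappa\gamma)$. Hence $D_n$ increases with $X$, and

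$$D_n(r)=(1+o(1))\,\frac{X}{r^2\bar\psi}\qquad\text{if } X=o(n). \tag{3}$$

Comparing $\theta^2/2$ with $1-\cos\theta$ on $[0,\pi]$ gives

$$t^a\le(\kappa/2)^a\theta^q\le t^a+Ct^{a+1}/\kappa. \tag{4}$$

We will often use the following consequence of the maximal inequality for exponential supermartingales. Let each $\xi_j$ be a standard normal vector independent of the past, and let $z_j$ be predictable. For $\lambda,h>0$, with probability at least $1-2e^{-h}$,

$$\Big|\sum_{i\le j}z_i^\top\xi_i\Big|\le\lambda\sum_{i\le j}\|z_i\|^2+\frac h\lambda\qquad\text{for all } j. \tag{5}$$

The next lemma keeps track of the slack in the van Trees inequality (Gill and Levit 1995). To handle general $q$, we use a weight obtained from the Stein equation for the gamma law (Luk 1994):

$$\chi(z)=\tfrac12e^zz^{-k/2}\int_z^\infty v^{k/2-1}e^{-v}(v^a-\gamma)\,dv,\qquad \psi(z)=\int_0^\infty e^{-v}\chi(z+v)\,dv .$$

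The first integral vanishes at $0$ and $\infty$, and it increases and then decreases, so $\chi>0$. Also $\chi(0+)=\gamma/k$, and $\chi(z)\sim z^{a-1}/2$ as $z\to\infty$. Thus $\chi$ and $\psi$ both lie between positive multiples of $(1+z)^{a-1}$. Differentiation gives

$$\psi-\psi'=\chi,\qquad 2z(\chi-\chi')-k\chi=z^a-\gamma. \tag{6}$$

Define

$$H=\mathbb E\Big[r^2\psi(t)\big(U+\|R\|^2\big)+\tfrac12t^{a+1}\Big].$$

**Lemma 1.** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that every policy satisfies*

$$\big|\kappa(\mathbb Et^a-\gamma)-H\big|\le\eta H+C_\eta .$$

**Proof.** Given the data, $u$ has density proportional to $e^{f-t}$, where $f(u)=ru^\top S-\frac12r^2u^\top Vu+t$. Let $\nabla$ and $\Delta$ be the gradient and Laplacian on the sphere. We have

$$\nabla t=-\kappa P_u\hat u,\qquad\|\nabla t\|^2=2\kappa t-t^2,\qquad\Delta t=k(\kappa-t).$$

Moreover, $\Delta(u^\top S)=-ku^\top S$ and $\Delta(u^\top Vu)=2n-2dU$. Since $u^\top S=rU+M$, it follows that

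$$\nabla f=rR,\qquad\Delta f=r^2U-krM-kt.$$

Write $\omega=2t(\chi-\chi')-k\chi$, with all functions evaluated at $t$. Using only $\chi=\psi-\psi'$, the chain rule gives

$$e^t\Delta(e^{-t}\psi)=(\kappa-t/2)\,\omega+kt\chi/2 .$$

By (6), $z\psi''(z)\to0$ as $z\to0$, so $\psi(t)$ is twice continuously differentiable in $u$, even at $u=\hat u$. We apply Green's identity $\int e^f\Delta(e^{-t}\psi)=\int e^{-t}\psi\,\Delta e^f$ and average over the data. The result is

$$\kappa\,\mathbb E\omega=\mathbb E\big[\psi\,(r^2U+r^2\|R\|^2-krM)\big]+\mathbb E\big[\tfrac12t\omega-\tfrac k2t\chi-kt\psi\big]. \tag{7}$$

By (6), $\omega=t^a-\gamma$. The last integrand in (7) therefore differs from $\frac12t^{a+1}$ by at most $\frac\eta4t^{a+1}+C_\eta$.

It remains to bound the term with $M$. By (5), $B=(kr|M|-\eta r^2U)^+$ has all moments bounded uniformly in $n$. Since $\psi\le C(1+t)^a$, Young's inequality gives

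$$kr\psi|M|\le\eta r^2\psi U+\tfrac\eta4t^{a+1}+C_\eta(1+B)^{a+1}.$$

Substituting both bounds into (7) proves the claim. Q.E.D.

**Lemma 2.** *Along any sequence of budgets on which $H=o(n)$, the variable $t$ converges in law to $G$, the variables $\psi(t)$ are uniformly integrable, and $\mathbb E\psi(t)\to\bar\psi$.*

**Proof.** Lemma 1 gives $\mathbb Et^a\to\gamma$. This implies tightness of $t$ and uniform integrability of $\psi(t)$.

For $\lambda>0$, identity (7) also holds with $e^{-\lambda t}$ in place of $\psi$ and $(1+\lambda)e^{-\lambda t}$ in place of $\chi$. Its right side is then $O(H+1)$, because $e^{-\lambda t}\le C\psi(t)$. Hence $\mathbb E[(2(1+\lambda)t-k)e^{-\lambda t}]\to0$. The Laplace transform $\phi$ of any limit law thus solves $2(1+\lambda)\phi'=-k\phi$. So $\phi(\lambda)=(1+\lambda)^{-k/2}$, which is the transform of $G$.

Finally, two integrations by parts using (6) give

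$$k\,\mathbb E\psi(G)=2\,\mathbb E[G\chi(G)]=\mathbb E[G(G^a-\gamma)]=a\gamma .$$

Q.E.D.

### 2.3. Deficiency of the Large Deviations Allocation

**Proposition 1.** *(a) For fixed $\delta\in(0,1)$, the sequential algorithm of Zhou and Ryzhov has $D_n(r)\ge n/C$, whatever final estimate is used.*

*(b) Suppose an oracle samples $u$ exactly $n_1$ times, where $1\le n_1<n$, divides the other samples equally over an orthonormal basis of $u^\perp$, and reports the least squares direction. Then $D_n(r)\ge\sqrt n/C$, uniformly in $n_1$.*

**Proof.** (a) Let $p>0$ be the smallest sampling probability. Each $(u^\top x_m)^2$ has conditional mean at least $p$, so $U\ge pn/2$ with probability tending to one. If $H=o(n)$ along a subsequence, Lemma 2 would give $H\ge(r^2p\bar\psi/2-o(1))n$, a contradiction. Thus $H\ge n/C$. Lemma 1 and (4) give $X\ge n/C$, and hence $D_n\ge n/C$.

(b) The least squares estimate $b$ satisfies $u^\top b=r(1+\xi)$ and $\|P_ub\|^2=2kG/(n-n_1)$, where $\xi\sim\mathcal N(0,1/(r^2n_1))$ is independent of $G$. Put $n_2=\max\{n-n_1,n/2\}$ and $Y=1/\max\{1+\xi,4^{-1/q}\}$. Then $\theta\ge\arctan\big(Y\sqrt{2kG/(r^2n_2)}\big)$, and $Y$ is bounded. Therefore

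$$(1-D_n/n)^{-a}\ge(n/n_2)^a\,\mathbb EY^q-C/n .$$

The average of $Y^q$ over $\pm\xi$ is at least $(1-\xi^2)^{-a}$ if $|\xi|\le1-4^{-1/q}$, and at least $2$ otherwise. So $\mathbb EY^q\ge1+1/(Cn_1)$. Also $(n/n_2)^a\ge1+a\min\{n_1/n,1/2\}$. The right side of the display is therefore at least $1+1/(C\sqrt n)$. Q.E.D.

## 3. Proving the Lower Bound

### 3.1. A Small-Ball Estimate

We will see that a uniformly good policy must end with $S$ near zero and $V$ nearly isotropic on a hyperplane. We first bound the probability of this outcome when there is no signal. This is a localization question for a controlled martingale, of the type studied by Gurel-Gurevich et al. (2014), with an added constraint on the final covariance.

**Lemma 3.** *For $0<\epsilon<1/4$, let $\mathcal K$ be the event that $\|S\|\le n^\epsilon$ and $\|V-\frac nkP_w\|\le n^{1/2+\epsilon}$ for some unit vector $w$. Every policy satisfies $\mathbb P_0(\mathcal K)\le Cn^{-d/4+d\epsilon}$. Every basis policy satisfies $\mathbb P_0(\mathcal K)\le Cn^{-k/2+d\epsilon}$.*

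**Proof.** Let $S_m,V_m$ be the sums over the first $m$ samples. Put $\rho=n^{1/2+\epsilon}$ and $\Sigma=(n/k+2\rho)I$, and let $\varphi_B$ denote the $\mathcal N(0,B)$ density. Under $\mathbb P_0$, the convolution formula for normal densities shows that

$$\varphi_{\Sigma-V_m}(S_m)\,1\{V_m\prec\Sigma\}$$

is a nonnegative supermartingale. Its initial value is at most $Cn^{-d/2}$.

Take $m=n-\lceil\sqrt n\,\rceil$. Let $\mathcal K'$ be the event that $\|S_m\|^2\le\rho$ and the $k$ largest eigenvalues of $V_m$ lie in $[n/k-2\rho,\,n/k+\rho]$. On $\mathcal K'$, the supermartingale is at least $\rho^{-k/2}n^{-1/2}/C$. Thus $\mathbb P_0(\mathcal K')\le C(\rho/n)^{k/2}$. On $\mathcal K\setminus\mathcal K'$ we have $\|S-S_m\|\ge\sqrt\rho/2$, which by (5) has probability at most $C\exp(-n^\epsilon/C)$.

Next, let $\Pi$ be an orthogonal projection of rank $\nu$ and let $\xi$ be standard normal. Direct integration gives, for $\tau>0$,

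$$\mathbb E\exp\Big(-\frac{\|z+\Pi\xi\|^2}{2\tau}\Big)\le\Big(1+\frac1\tau\Big)^{-\nu/2}\exp\Big(-\frac{\|z\|^2}{2(\tau+1)}\Big). \tag{8}$$

Apply (8) with $\nu=1$ to the last $n-m$ samples, working backward from $\tau=n^{2\epsilon}$. This shows that, given the first $m$ samples, $\|S\|\le n^\epsilon$ has probability at most $Cn^{\epsilon-1/4}$. Multiplying by the bound on $\mathbb P_0(\mathcal K')$ proves the first claim.

For a basis policy, let $\tau$ equal $n^{2\epsilon}$ plus $1/k$ times the remaining budget. A round has rank $\nu\ge k$ and reduces $\tau$ by $\nu/k\ge1$. By (8) and Bernoulli's inequality, $\tau^{-k/2}\exp(-\|S_m\|^2/2\tau)$ is a supermartingale from round to round. Stop it when fewer than $d$ samples remain. The probability that $\|S_m\|\le2n^\epsilon$ at that time is at most $Cn^{-k/2+k\epsilon}$. The remaining samples move $S_m$ by more than $n^\epsilon$ with superpolynomially small probability. Q.E.D.

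### 3.2. The Budget Spent in the Direction of $\beta$

**Proposition 2.** *Let $c^*$ be as in Theorem 1, or as in Theorem 2 for a basis policy. If the policy is uniformly good and $0<c<c^*$, then $\mathbb P_r(r^2U\le cL)\to0$.*

**Proof.** By (2), (4) and Lemma 1, $H\le n^{o(1)}$. Since $1/\psi(t)\le C(1+t^{a+1})$, the Cauchy–Schwarz inequality gives $\mathbb E\|R\|\le C(1+H)$. Also, $\hat u^\top u\le0$ implies $t\ge\kappa$. These facts hold at every signal strength. For a unit vector $v$, define

$$R_s(v)=P_v\Big(S-sVv-\frac{sn}k\hat u\Big).$$

Then, for every $s>0$,

$$\mathbb E_s\|R_s(u)\|\le n^{o(1)},\qquad\mathbb P_s(\hat u^\top u\le0)\le n^{-a-1+o(1)}. \tag{9}$$

Let $\mathcal B=\{r^2U\le cL,\ |M|\le L^{2/3}\}$. By (5) with $\lambda=L^{-1/2}$, it suffices to show that $\mathbb P_r(\mathcal B)\to0$. For any real $s$, the log-likelihood ratio of $\mathbb P_r$ to $\mathbb P_s$ is $\frac12(r-s)^2U+(r-s)M$. Hence every event $\mathcal E$ satisfies

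$$\mathbb P_r(\mathcal B\cap\mathcal E)\le n^{c(1-s/r)^2/2+o(1)}\,\mathbb P_s(\mathcal E). \tag{10}$$

Suppose first that $c<q+2$. Choose $s<0$ so close to zero that $c(1-s/r)^2/2<a+1$. Under $\mathbb P_s$ the true direction is $-u$, so (9) gives $\mathbb P_s(\hat u^\top u\ge0)\le n^{-a-1+o(1)}$. By (10), $\mathbb P_r(\mathcal B,\ \hat u^\top u\ge0)\to0$. Since $\mathbb P_r(\hat u^\top u\le0)\to0$ as well, this case is complete.

In the remaining case, $c<k+d/2$, or $c<2k$ for a basis policy. Fix a small $\epsilon>0$. We show that $\mathcal B$ implies $\mathcal K$, apart from events whose $\mathbb P_r$-probability tends to zero.

*The vector $S$ is small.* Choose $s>0$, $s\ne r$, with $c(1-s/r)^2<\epsilon/2$. By (9), (10) and Markov's inequality, we may assume on $\mathcal B$ that $R_r(u)$ and $R_s(u)$ both have norm at most $n^{\epsilon/2}$. Now

$$sR_r(u)-rR_s(u)=(s-r)P_uS,$$

and $|u^\top S|=|rU+M|\le CL$ on $\mathcal B$. Thus $\|S\|\le Cn^{\epsilon/2}$.

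*The matrix $V$ is balanced.* Let $\Omega_{ij}=\mathbf e_i\mathbf e_j^\top-\mathbf e_j\mathbf e_i^\top$, where the $\mathbf e_i$ are the coordinate vectors, and let $u'=\exp(\Omega_{ij}/\sqrt n)\,u$. Then $u'$ is uniform and $\|u'-u\|\le n^{-1/2}$. The law of $(u',\text{data})$ therefore has Kullback–Leibler divergence at most $r^2/2$ from that of $(u,\text{data})$. Events of vanishing probability under the latter law also have vanishing probability under the former. So we may assume that $\|R_r(u')\|\le n^{\epsilon/2}$ for all $i,j$. By Lemma 2, we may also assume that $t\le L$.

Write $R_r(v)=P_vY(v)$, where $Y(v)=S-rVv+\frac{rn}k(v-\hat u)$. Since $u^\top Y(u)=M+t/r$, we have $\|Y(u)\|\le Cn^{\epsilon/2}$. Because $Y$ is affine,

$$r\,\big\|P_{u'}(V-\tfrac nkI)(u'-u)\big\|=\|P_{u'}Y(u)-R_r(u')\|\le Cn^{\epsilon/2}.$$

We have $u'-u=\Omega_{ij}u/\sqrt n+O(1/n)$, $P_{u'}=P_u+O(n^{-1/2})$ and $\|V\|\le n$. It follows that

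$$\big\|P_u(V-\tfrac nkI)\Omega_{ij}u\big\|\le Cn^{(1+\epsilon)/2}.$$

Every unit vector $\zeta\perp u$ equals $\sum_{i,j}\zeta_iu_j\Omega_{ij}u$, and $\|Vu\|\le\sqrt{nU}\le C\sqrt{nL}$. Hence $\|V-\frac nkP_u\|\le Cn^{(1+\epsilon)/2}$, and $\mathcal K$ holds.

*Comparison with zero signal.* Under $\mathbb P_0$, $u$ is independent of the data. Given the data, the event $t\le L$ thus has probability at most $n^{-k/2+o(1)}$. Taking $s=0$ in (10) gives

$$\mathbb P_r(\mathcal B)\le o(1)+n^{c/2-k/2+o(1)}\,\mathbb P_0(\mathcal K).$$

By Lemma 3, this tends to zero when $\epsilon$ is small enough. Q.E.D.

**Proof of the Lower Bounds in Theorems 1 and 2.** For $0<c<c^*$, Proposition 2 and Lemma 2 give

$$H\ge cL\,\mathbb E\big[\psi(t)1\{r^2U>cL\}\big]=(c\bar\psi-o(1))L .$$

By (4) and Lemma 1, $X\ge(1-\eta)H-C_\eta$. Apply (3), and then let $\eta\to0$ and $c\to c^*$. Q.E.D.

## 4. Attaining the Lower Bound

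### 4.1. Description of the Algorithm

In Algorithm 1, $V$ and $S$ are the current sums and $b=V^{-1}S$ is the least squares estimate. A *full round* samples each vector of an orthonormal basis of $\mathbb R^d$ once.

The main change from Zhou and Ryzhov is to sample orthogonally to $b+S/\tau$ instead of $b$, where $\tau$ is roughly the number of rounds left. This gives $S$ the drift $-S/\tau$ of a Brownian bridge, without any knowledge of $\|\beta\|$. The algorithm is defined for large $n$, and ties are broken arbitrarily.

**Algorithm 1** (Steered Sampling with Parameter $\ell$)

**Step 0:** Rotate the coordinates uniformly at random. Perform $m_0=\lceil L/\log L\rceil$ full rounds.

**Step 1:** Let $s$ be the remaining budget. If $s=0$, go to Step 4. Otherwise set

$$\tau=L^{7/4}+\min\{s,\ell\}+(s-\ell)^+/k. \tag{11}$$

If $s\ge\ell+k$, let $F=\mathbb R^d$. Otherwise let $F$ be a two-dimensional subspace containing $S$ and an eigenvector for the smallest eigenvalue of $V$.

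**Step 2 (steered round):** Choose a unit vector $w\in F$ parallel to the projection of $b+S/\tau$ onto $F$. Sample each vector of an orthonormal basis of $F\cap w^\perp$ once.

**Step 3 (sign check):** If this is the first time that at most $L^3$ samples remain, perform full rounds while $b^\top Vb<\sigma^2[(q+2)L+L^{3/4}]$, up to a limit of $\lfloor L^2\rfloor$ rounds, and then store $b^\circ=b$. In all cases, return to Step 1.

**Step 4:** Report the direction of $b$ if $\|b-b^\circ\|\le\|b^\circ\|/2$, and the direction of $b^\circ$ otherwise.

With $\ell=0$, this is a basis policy. We analyze $\ell=\lceil\sqrt n\,\rceil$ and $\ell=0$ together. Let $c_1=d/2$ in the first case and $c_1=k$ in the second, so that $c^*=\max\{k+c_1,\,q+2\}$.

### 4.2. Pathwise Analysis

Fix $\beta=ru$, again with $\sigma=1$. Subscripts now count rounds, and $J$ is the last round. Round $j$ adds a predictable orthogonal projection $\Pi_j$ to $V$ and adds $\Pi_j(\beta+\xi_j)$ to $S$, where $\xi_j$ is standard normal and independent of the past.

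Let $\tau_j$ be the value of (11) after round $j$, and put

$$Q_j=(b_j-\beta)^\top V_j(b_j-\beta),\qquad A_j=P_uS_j/\tau_j,\qquad\Phi_j=\tau_j\|A_j\|^2 .$$

Let $j_1=\lfloor n/L^2\rfloor$, $h_0=(\log L)^2$ and $h_1=(a+1)L+\sqrt L$. We write $\tilde O(z)$ for a quantity bounded by $(\log L)^Cz$.

Besides (5), we use two inequalities. Each holds for all $j$ simultaneously, with probability at least $1-e^{-h}$. The first is Theorem 1 of Abbasi-Yadkori et al. (2011): for a fixed $W\succ0$,

$$N_j^\top(V_j+W)^{-1}N_j\le2h+\log\frac{\det(V_j+W)}{\det W}. \tag{12}$$

The second concerns predictable matrices $0\preceq B_i\preceq\eta I$, with $\eta\le1/4$:

$$\sum_{i\le j}\xi_i^\top B_i\xi_i\le(1+2\eta)\sum_{i\le j}\operatorname{tr}B_i+h. \tag{13}$$

It follows from the maximal inequality, because $-\frac12\log(1-2\lambda)\le\lambda+2\lambda^2$ on $[0,1/4]$.

**Lemma 4.** *For $h\in\{h_0,h_1\}$, there is an event $\mathcal G(h)$ of probability at least $1-CLe^{-h}$ on which*

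$$r^2U_J\le(c^*+o(1))L+\tilde O(h), \tag{14}$$

*and, for $j_1\le j\le J$,*

$$\Phi_j=\tilde O(h),\qquad Q_j\le(1+L^{-1/2})(2h+C\log L). \tag{15}$$

*The bounds are deterministic and uniform in $u$.*

**Proof.** Let $\mathcal G(h)$ be the event that all the instances of (5), (12) and (13) used below hold. There are $O(L)$ of them. Put $\eta=1/\log L$.

Let $J'$ be the first round with $U_j>L^{1.1}$, or $J$ if there is none. Until the end of the proof, all indices are at most $J'$. Then $U_j\le L^{1.1}+1$, and (5) gives $|u^\top S_j|\le CL^{1.1}$. Write

$$\mu_j=\Pi_j\beta,\qquad e_j=\Pi_j(\beta-b_{j-1})\quad(j>m_0),\qquad\Phi^*=\max_j\Phi_j .$$

Round $j$ increases $r^2U$ by $\|\mu_j\|^2$.

*Part 1: Estimation error.* After Step 0 we have $V\succeq m_0I$. Apply the triangle inequality in the $V$-norm to $P_uz=z-(u^\top z)u$. It shows that, if $P_uVP_u\succeq\lambda P_u$, then

$$\lambda\|P_uz\|^2\le\big(1+\sqrt{U/m_0}\big)^2\,z^\top Vz\qquad\text{for all } z. \tag{16}$$

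A steered round with $F=\mathbb R^d$ adds $I-ww^\top$ to $V$ and $\|P_uw\|^2$ to $U$. For $j\ge j_1$, we may therefore take $\lambda=j_1-U_{j_1}\ge j_1/2$.

It follows that $W=I+nL^{-3}P_u$ satisfies $W\preceq L^{-1/2}V_j$ for $j\ge j_1$. Hadamard's inequality gives $\det(V_j+W)\le(U_j+1)(2n)^k$, so the logarithm in (12) is at most $C\log L$. Since $Q_j=N_j^\top V_j^{-1}N_j$, the bound on $Q_j$ in (15) follows. These estimates also give

$$\log\frac{\det V_j}{\det V_{m_0}}\le kL+C\log L,\qquad\log\frac{\det V_j}{\det V_{j_1}}\le C\log L\quad(j\ge j_1).$$

Taking $W=m_0I$ in (12) gives $Q_{m_0}\le Ch$.

*Part 2: Prediction error.* We use a block form of the recursion of Lai and Wei (1982). Since $N_j=V_j(b_{j-1}-\beta)+e_j+\Pi_j\xi_j$,

$$Q_j=Q_{j-1}-\|e_j\|^2-2e_j^\top\xi_j+(e_j+\Pi_j\xi_j)^\top V_j^{-1}(e_j+\Pi_j\xi_j).$$

Let $B_j=\Pi_jV_j^{-1}\Pi_j$. Because $V_j\succeq m_0I$, the last term is at most $\eta\|e_j\|^2+(1+\eta)\xi_j^\top B_j\xi_j$. Also $\operatorname{tr}B_j\le\log(\det V_j/\det V_{j-1})$. Sum the recursion from $m_0$ and from $j_1$, and apply (13) and (5) with $\lambda=\eta$. By Part 1,

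$$\sum_{j>m_0}\|e_j\|^2\le(k+o(1))L+\tilde O(h),\qquad\sum_{j>j_1}\|e_j\|^2=\tilde O(h). \tag{17}$$

*Part 3: Drift of a steered round.* By construction, $\Pi_j(b_{j-1}+S_{j-1}/\tau_{j-1})=0$ and $\Pi_jS_{j-1}=P_wS_{j-1}$. Therefore

$$\mu_j=e_j-A_{j-1}+\rho_j,\qquad\rho_j=(P_u-P_w)S_{j-1}/\tau_{j-1}. \tag{18}$$

Here $\|P_u-P_w\|^2=\|P_wu\|^2=\|\Pi_ju\|^2+\operatorname{dist}(u,F)^2$.

There are $O(\sqrt n)$ rounds with $F\ne\mathbb R^d$, and all come after $j_1$. In these rounds, the second smallest eigenvalue of $V$ is at least $j_1/2$ by interlacing. Since $F$ contains an eigenvector for the smallest one, $\operatorname{dist}(u,F)^2\le2U/j_1$. Hence $\sum\|P_u-P_w\|^2\le CL^{1.1}$, where the sum runs over steered rounds. As $\tau\ge L^{7/4}$,

$$\sum\|\rho_j\|^2\le CL^{1.1}\big(L^{-7/4}\Phi^*+L^{2.2-3.5}\big)\le L^{-1/2}\Phi^*+1. \tag{19}$$

*Part 4: The size of $\Phi$.* For $j\le j_1$, the Cauchy–Schwarz inequality and (5) give $\|S_j\|\le r\sqrt{j_1U_j}+C\sqrt{j_1h}$. In this range $\tau_j\ge n/(2k)$, so $\Phi_j\le1$ and $\sum_{j\le j_1}\|A_j\|^2\le1$.

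For $j>j_1$, let $\alpha_j=\tau_{j-1}-\tau_j\in[1/k,d]$. Then

$$A_j=A_{j-1}+\frac{f_j+g_j}{\tau_j},\qquad f_j=P_u\mu_j+\alpha_jA_{j-1},\qquad g_j=P_u\Pi_j\xi_j. \tag{20}$$

Call a round *exceptional* if it belongs to the sign check, or if it is steered and starts with $\ell<s<\ell+k$. There are at most $L^2$ rounds of the first kind, each with $\tau\ge L^3/C$, and fewer than $k$ of the second kind. So the sum of $\|A_{j-1}\|^2$ over exceptional rounds is at most $C\Phi^*/L$. Every other round has $\alpha_j=1$.

In a steered round, $f_j=P_u(e_j+\rho_j)+(\alpha_j-1)A_{j-1}$. In a full round, $f_j=\alpha_jA_{j-1}$. By (17) and (19),

$$\sum_{j>j_1}\|f_j\|^2\le\tilde O(h)+CL^{-1/2}\Phi^*.$$

We also have $\sum_{i\le j}\tau_i^{-2}\le C/\tau_j$. Apply (5) to each coordinate of $\sum g_i/\tau_i$, with $\lambda=\sqrt{2^mh}$ for each of the $O(L)$ dyadic scales $2^m$ of $\tau_j$. This gives $\|\sum_{j_1<i\le j}g_i/\tau_i\|^2\le Ch/\tau_j$. Summing (20) and using the Cauchy–Schwarz inequality now yields

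$$\Phi^*\le C\Big(1+h+\sum_{j>j_1}\|f_j\|^2\Big)\le\tilde O(h)+CL^{-1/2}\Phi^*.$$

Thus $\Phi^*$, $\sum\|f_j\|^2$ and $\sum\|\rho_j\|^2$ are all $\tilde O(h)$.

*Part 5: The cost of steering.* By (20),

$$\Phi_j=\Phi_{j-1}-\alpha_j\|A_{j-1}\|^2+2A_{j-1}^\top(f_j+g_j)+\|f_j+g_j\|^2/\tau_j .$$

Sum this over $j>j_1$. Bound the cross terms involving $f_j$ by $2xy\le\eta x^2+y^2/\eta$, the terms $A_{j-1}^\top g_j$ by (5) with $\lambda=\eta$, and the terms $\|g_j\|^2/\tau_j$ by (13). We obtain

$$\sum_{j>j_1}\|A_{j-1}\|^2\le(1+C\eta)\sum_{j>j_1}\frac{\operatorname{rank}\Pi_j}{\tau_j}+\tilde O(h)\le(c_1+o(1))L+\tilde O(h). \tag{21}$$

To check the last inequality, note that exceptional rounds contribute $O(1)$ to the sum of ranks over $\tau_j$. If $\ell=\lceil\sqrt n\,\rceil$, rounds of rank $k$ take $\tau$ in unit steps from order $n$ to order $\sqrt n$, contributing at most $kL/2+C$. The subsequent rounds of rank one contribute at most $L/2+C$. The total is $dL/2+C$. If $\ell=0$, the total is at most $kL+C$.

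*Part 6: The total cost.* In (18), the leading term is $e_j$ up to round $j_1$ and $A_{j-1}$ afterward. In each range, the other terms have sum of squares $\tilde O(h)$. By (17), (21) and the inequality $(x+y)^2\le(1+\eta)x^2+2y^2/\eta$, steered rounds contribute at most $(k+c_1+o(1))L+\tilde O(h)$ to $r^2U$. Step 0 contributes $o(L)$. This proves (14) at $J'$ if the sign check has used no round.

Otherwise, consider the last round it has used. Just before that round, $r\sqrt U\le\sqrt{b^\top Vb}+\sqrt Q$, so $r^2U\le(q+2+o(1))L+\tilde O(h)$. The round itself adds $r^2$. Later rounds have $\tau\le2L^3$, so their sum of $\|A_{j-1}\|^2$ is at most $C\Phi^*\log L$. By (17)–(19), they add $\tilde O(h)$. Again (14) holds at $J'$.

In particular, $U_{J'}=\tilde O(L)<L^{1.1}$, so $J'=J$. Q.E.D.

### 4.3. Risk of the Algorithm

**Proof of Attainment in Theorems 1 and 2.** The random rotation makes the risk constant on $\{\|\beta\|=r\}$, so we may compute it under $\mathbb P_r$. We bound $H$.

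Let $T$ be the round after which $b^\circ$ is stored, and let $j\in\{T,J\}$. By round $j$, all but $O(\sqrt n)$ of the budget has gone to steered rounds with $F=\mathbb R^d$. On $\mathcal G(h)$ we have $U_J=\tilde O(L)$, and so $\|P_uV_jP_u-\frac nkP_u\|\le C\sqrt n$. Then (15), (16) and $V_j\succeq m_0I$ give

$$\|P_ub_j\|^2=\tilde O(h/n),\qquad\|b_j-\beta\|^2=\tilde O(h/L). \tag{22}$$

At the final time, writing $\hat u=u\cos\theta+P_u\hat u$ shows that

$$R=P_uS-rP_uV\hat u-r(1-\cos\theta)P_uVu+r\big(P_uVP_u-\tfrac nkP_u\big)\hat u .$$

Hence, on $\mathcal G(h)$,

$$\|R\|\le\|P_uS-rP_uV\hat u\|+C(1+t). \tag{23}$$

*On $\mathcal G(h_0)$.* By (22), the algorithm reports $b_J/\|b_J\|$, and $t=\tilde O(1)$. The first term in (23) equals $|1-r/\|b_J\||\,\|P_uS\|$. Since $\tau_J=L^{7/4}$, (15) and (22) give $\|R\|^2=\tilde O(L^{3/4})$. By (14), this event contributes at most $(c^*+o(1))L\,\mathbb E\psi(t)+o(L)$ to $H$.

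*On $\mathcal G(h_1)\setminus\mathcal G(h_0)$.* The sign check does not reach its limit, because $U_J=\tilde O(L)$. By (15), $Q_T\le(q+2)L+C\sqrt L<b_T^\top V_Tb_T$. Consequently,

$$2\beta^\top S_T=b_T^\top V_Tb_T+r^2U_T-Q_T>0 .$$

Also $u^\top S_T\le rU_T+\sqrt{U_TQ_T}=\tilde O(L)$. In the identity

$$b_T^\top V_Tb_T=(u^\top b_T)(u^\top S_T)+(P_ub_T)^\top P_uS_T,$$

the last term is $o(1)$ by (15) and (22). It follows that $u^\top b_T\ge1/L$.

Whichever vector $b_j$, $j\in\{T,J\}$, is used in Step 4, it satisfies $u^\top b_j\ge u^\top b_T-\|b_T\|/2\ge1/(3L)$. By (22), $t\le L^C$. Moreover,

$$\|P_uV_J\hat u\|\le\|P_uS_j\|/\|b_j\|+L^3\le L^C .$$

By (23), the integrand of $H$ is at most $L^C$. This event has probability at most $CLe^{-h_0}$, so it contributes $o(1)$.

*Outside $\mathcal G(h_1)$.* We always have $t\le2\kappa$, $U\le n$ and $\|R\|^2\le2\|N\|^2+Cnt$. So the integrand is at most $Cn^{a+1}(1+\|N\|^2/n)$. By (5), the event $\|N\|^2>nL^2$ contributes $o(1)$. The rest contributes at most $Cn^{a+1}L^3e^{-h_1}=o(1)$.

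Together, the three cases give

$$H\le(c^*+o(1))L\,\mathbb E\psi(t)+o(L),\qquad\mathbb Et^{a+1}=o(L).$$

In particular $H=o(n)$, so $\mathbb E\psi(t)\to\bar\psi$ by Lemma 2. Lemma 1 and (4) give $X\le(c^*\bar\psi+o(1))L$, and (3) gives $\limsup D_n(r)/L\le c^*/r^2$. This holds for every $r>0$, so the policy is uniformly good. The lower bound of Section 3 then gives the limit. Q.E.D.

## 5. Conclusion

Under a power loss in the angular error, the budget spent in the direction of $\beta$ can be reduced from a fixed share to a logarithmic number of samples. We have found the smallest constant available to uniformly good policies. Sampling orthonormal bases, as Zhou and Ryzhov propose, can be used for all but $O(\sqrt n)$ samples of an optimal policy. Keeping complete bases to the end raises the deficiency by a factor that approaches $4/3$ for large $d$ and fixed $q$.

These results are asymptotic in $n$, with $d$, $q$ and $\|\beta\|/\sigma$ fixed. Our error terms decay slowly, and we make no claim about performance at small budgets. We have not determined the constant when $\|\beta\|$ is known, or for other design spaces.
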